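\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title[Noether's theorem for higher-order Herglotz problems]{%
Noether's theorem for higher-order Herglotz problems:
a short proof and the exact range of validity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
We give a short, self-contained proof of the Noether theorem of Santos,
Martins and Torres for Herglotz problems of order $n$. One computation with
the product rule replaces both optimal control theory and the DuBois--Reymond
condition. Under the customary differentiability assumptions on the symmetry,
the proof covers the piecewise smooth extremals that satisfy the Weierstrass
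condition and those whose $n$th derivative is absolutely continuous. Some
restriction is unavoidable, because the published statement fails for certain
extremals with corners. The same computation gives a necessary and sufficient
condition for the conservation law to hold along an arbitrary extremal.
\end{abstract}

\maketitle


\section{Introduction}

In 1930 Herglotz \cite{Herglotz} considered variational problems whose action
is defined by a differential equation instead of an integral. In the
higher-order form of \cite{SMT2014}, the problem reads
\begin{equation}
\label{Hn}
\tag{$H_n$}
\begin{gathered}
z(b)\longrightarrow \text{extr},\\
\dot z(t)=L\bigl(t,x(t),\dot x(t),\ldots,x^{(n)}(t),z(t)\bigr),
\quad t\in[a,b],\qquad z(a)=\gamma,
\end{gathered}
\end{equation}
where $x(t)\in\mathbb{R}^m$, $z(t)\in\mathbb{R}$ and $L$ is of class $C^1$.
When $L$ is independent of $z$, this is the classical higher-order problem of
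the calculus of variations.

Georgieva and Guenther \cite{GG} extended Noether's theorem \cite{Noether} to
the case $n=1$. The theorem for arbitrary $n$, piecewise smooth functions, and
symmetries that act on $t$, $x$ and $z$ is the main result of Santos, Martins
and Torres \cite[Theorem~3.7]{SMT2015}. They turn \eqref{Hn} into a Bolza
problem of optimal control, pass to Lagrange form by adding a state variable,
and apply the Noether theorem of \cite{Torres2002}. A second invariance
hypothesis then removes the terms created by the added variable. The same
route is taken in \cite{SMT2016} for problems with delay.

Direct proofs are known for neighbouring results: for optimal control
\cite{TorresQI}, and for nonsmooth extremals of classical problems of first
order \cite{TorresNS} and of higher order \cite{FL}. They have two stages.
One first proves or assumes the DuBois--Reymond condition, and then uses it to
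differentiate the Noether quantity. For smooth Herglotz problems that are
affine in $z$, and symmetries that fix $t$, Gon\c{c}alves, Torres and
Frederico \cite[Sec.~3]{GTF} obtain the conservation law from an integrating
factor and repeated integration by parts.

Our proof has one stage. We write the Noether quantity as the product of the
multipliers with a solution of the linearization of $\dot z=L$. The derivative
of such a product vanishes term by term. Where $x^{(n+1)}$ would be needed, we
hold $x^{(n)}$ fixed at its value at the instant of differentiation. No
theorem of optimal control is used, and neither are the DuBois--Reymond
condition, the transversality conditions or the second invariance hypothesis.

The two devices involved are classical. The variation $X-T\dot x$ goes back to
Noether \cite{Noether} and is called the characteristic in \cite{Olver}.
Holding the control fixed, together with an envelope argument, is the usual
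way to differentiate a maximized Hamiltonian \cite{Pontryagin}. The saving
comes from applying both at once to the Noether quantity itself.

The statement of the theorem requires one correction. It is asserted in
\cite{SMT2015} for \emph{every} piecewise smooth extremal, and in that
generality it is false: a counterexample of Torres \cite{TorresNS} carries
over (Example~\ref{ex}). The results of optimal control invoked in
\cite{SMT2015} require Pontryagin's maximality condition (see
\cite[Definition~2.1]{TorresQI} and \cite[Sec.~2]{TorresNS}), which for
\eqref{Hn} is the Weierstrass condition. We prove the theorem for all
extremals that satisfy this condition, hence in every case reached by the
argument of \cite{SMT2015}, and also for all extremals with $x^{(n)}$
absolutely continuous. We then determine exactly the extremals for which the
published conclusion is true. Throughout, the generators of the symmetry are
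assumed absolutely continuous along the extremal, and derivatives in time and
in the parameter are assumed to commute, as they tacitly are in
\cite{SMT2015}.

Section~\ref{sec:prelim} fixes the notation and recalls the notion of
extremal. Section~\ref{sec:main} contains Noether's theorem and its proof
(Theorem~\ref{thm:noether}), the counterexample (Example~\ref{ex}) and the
necessary and sufficient condition (Theorem~\ref{thm:exact}).
Section~\ref{sec:conc} sums up.


\section{Preliminaries}
\label{sec:prelim}

A function is of class $PC^k$ if it is of class $C^{k-1}$ and its derivative
of order $k-1$ is a primitive of a function that is continuous apart from
finitely many finite jumps. At a jump, or \emph{corner}, the $k$th derivative
is given one of its two one-sided limits as value.

\begin{definition}[Admissible pair to problem \eqref{Hn}]
A pair $(x,z)$ with $x\in PC^n([a,b];\mathbb{R}^m)$ and
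$z\in PC^1([a,b];\mathbb{R})$ is admissible if $z(a)=\gamma$ and the
differential equation in \eqref{Hn} holds away from the corners.
\end{definition}

We write $L_t$, $L_j$ and $L_z$ for the partial derivatives of $L$ with
respect to $t$, $x^{(j)}$ and $z$. When no argument is shown, they and $L$ are
evaluated along the pair. A dot over a function is its total derivative in
$t$. We put $\psi_z(t)=\exp\int_t^b L_z\,d\theta$.

\begin{definition}[Extremal to problem \eqref{Hn}]
\label{def:ext}
An admissible pair is an extremal if there are multipliers
$\psi_1,\ldots,\psi_n\in PC^1([a,b];\mathbb{R}^m)$ such that, with
$\psi_0=\psi_{n+1}=0$,
\begin{equation}
\label{eq:EL}
\dot\psi_z+\psi_zL_z=0,\qquad
\dot\psi_{j+1}+\psi_j+\psi_zL_j=0\quad (j=0,\ldots,n)
\end{equation}
at all but finitely many points of $[a,b]$.
\end{definition}

The first equation holds by the definition of $\psi_z$. Taken in the order
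$j=n,\ldots,1,0$, the others say that
\[
\psi_j=\sum_{i=0}^{n-j}(-1)^{i+1}\frac{d^i}{dt^i}\bigl(\psi_zL_{i+j}\bigr)
\quad(j=1,\ldots,n),
\qquad
\sum_{i=0}^{n}(-1)^{i}\frac{d^i}{dt^i}\bigl(\psi_zL_{i}\bigr)=0,
\]
and they give these sums a meaning when the individual terms are not
differentiable. These are the multipliers and the Euler--Lagrange equation of
\cite{SMT2015}. Thus Definition~\ref{def:ext} is
\cite[Definition~3.4]{SMT2015} without the transversality conditions
$\psi_j(b)=0$.

The Hamiltonian and the Weierstrass function of an extremal are
\begin{gather*}
H(t)=\sum_{j=1}^n\psi_j\cdot x^{(j)}+\psi_zL,\\
E(t,v)=L\bigl(t,x,\ldots,x^{(n-1)},v,z\bigr)-L-L_n\cdot\bigl(v-x^{(n)}\bigr),
\qquad v\in\mathbb{R}^m.
\end{gather*}
By \eqref{eq:EL} and one-sided continuity, $\psi_n=-\psi_zL_n$ on all of
$[a,b]$. Hence replacing $x^{(n)}$ by $v$ in $H$ amounts to adding $\psi_zE$:
\begin{equation}
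\label{eq:HE}
H+\psi_zE(\cdot,v)=\sum_{j=1}^{n-1}\psi_j\cdot x^{(j)}+\psi_n\cdot v
+\psi_zL\bigl(t,x,\ldots,x^{(n-1)},v,z\bigr).
\end{equation}

\begin{definition}[Weierstrass condition for problem \eqref{Hn}]
An extremal satisfies the Weierstrass condition if $E\ge0$ on
$[a,b]\times\mathbb{R}^m$ or $E\le0$ on $[a,b]\times\mathbb{R}^m$.
\end{definition}


\section{Main results}
\label{sec:main}

Consider a family of transformations
$(t,x,z)\mapsto(\mathcal{T}^s,\mathcal{X}^s,\mathcal{Z}^s)$ that is the
identity for $s=0$. It may depend on $\dot x,\ldots,x^{(n)}$ as well. Along an
admissible pair its components are functions of $t$, and the transformed
derivatives are
\[
\mathcal{X}^s_0=\mathcal{X}^s,\qquad
\mathcal{X}^s_j=\dot{\mathcal{X}}^s_{j-1}\big/\dot{\mathcal{T}}^s
\quad(j=1,\ldots,n).
\]
The generators $T$, $X_j$, $Z$ are the derivatives of $\mathcal{T}^s$,
$\mathcal{X}^s_j$, $\mathcal{Z}^s$ with respect to $s$ at $s=0$. We make the
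standing assumption that, along the extremal considered,
$T,X_0,\ldots,X_{n-1},Z$ exist and are absolutely continuous (for instance,
$PC^1$), and that $\partial/\partial s|_{s=0}$ commutes with $d/dt$ on
$\mathcal{T}^s,\mathcal{X}^s_0,\ldots,\mathcal{X}^s_{n-1},\mathcal{Z}^s$ at
almost every $t$ (compare \cite[Remark~4.1]{TorresQI}).

\begin{definition}[Invariance of problem \eqref{Hn}]
\label{def:inv}
Problem \eqref{Hn} is invariant under the family if, along every admissible
pair,
\begin{equation}
\label{eq:inv}
\dot{\mathcal{Z}}^s
=L\bigl(\mathcal{T}^s,\mathcal{X}^s_0,\ldots,\mathcal{X}^s_n,
\mathcal{Z}^s\bigr)\,\dot{\mathcal{T}}^s .
\end{equation}
\end{definition}

This is condition (ii) of \cite[Definition~3.6]{SMT2015}. That definition also
has a condition (i), namely
$\bigl(\frac{z(b)}{b-a}+\xi s+o(s)\bigr)\dot{\mathcal{T}}^s=\frac{z(b)}{b-a}$
for a constant $\xi$, which we do not need.

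\begin{theorem}[Noether's theorem for problem \eqref{Hn}]
\label{thm:noether}
Let problem \eqref{Hn} be invariant, and let $(x,z)$ be an extremal such that
\begin{enumerate}
\item[(a)] $x^{(n)}$ is absolutely continuous, or
\item[(b)] the Weierstrass condition holds.
\end{enumerate}
Then $X_j=\dot X_{j-1}-x^{(j)}\dot T$ almost everywhere for $j=1,\ldots,n$,
and
\[
C=\sum_{j=1}^n\psi_j\cdot X_{j-1}+\psi_zZ
-\Bigl(\sum_{j=1}^n\psi_j\cdot x^{(j)}+\psi_zL\Bigr)T
\]
is constant on $[a,b]$.
\end{theorem}

\begin{proof}
Differentiating
$\dot{\mathcal{X}}^s_{j-1}=\mathcal{X}^s_j\,\dot{\mathcal{T}}^s$ and
\eqref{eq:inv} at $s=0$ gives, almost everywhere,
\begin{equation}
\label{eq:lin}
\dot X_{j-1}=X_j+x^{(j)}\dot T\quad(1\le j\le n),\qquad
\dot Z=L_tT+\sum_{j=0}^nL_j\cdot X_j+L_zZ+L\dot T .
\end{equation}
Fix a point $\tau\in(a,b)$, not a corner, at which \eqref{eq:EL} and
\eqref{eq:lin} hold. Let $y_j=x^{(j)}$ for $j<n$, let
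$y_n\equiv x^{(n)}(\tau)$ and $y_{n+1}\equiv0$, and put
\[
\ell=L(t,y_0,\ldots,y_n,z),\qquad q_j=X_j-Ty_{j+1},\qquad w=Z-T\ell .
\]
At $t=\tau$ we have $y_j=x^{(j)}$ and $\dot y_j=y_{j+1}$ for $0\le j\le n$, so
that $\ell=L$ and $\dot\ell=L_t+\sum_{j=0}^n L_j\cdot y_{j+1}+L_z\ell$.
At that point \eqref{eq:lin} therefore becomes
\[
\dot q_{j-1}=q_j\quad(1\le j\le n),\qquad
\dot w=\sum_{j=0}^nL_j\cdot q_j+L_zw,
\]
and the product rule and \eqref{eq:EL} give
\[
\frac{d}{dt}\Bigl(\sum_{j=1}^n\psi_j\cdot q_{j-1}+\psi_zw\Bigr)
=\sum_{j=0}^n\bigl(\dot\psi_{j+1}+\psi_j+\psi_zL_j\bigr)\cdot q_j
+\bigl(\dot\psi_z+\psi_zL_z\bigr)w=0 .
\]
By \eqref{eq:HE}, the function just differentiated is $C-Te_\tau$, where
$e_\tau=\psi_zE(\cdot,x^{(n)}(\tau))$. So along every extremal
\begin{equation}
\label{eq:key}
\frac{d}{dt}\bigl(C-Te_\tau\bigr)\Big|_{t=\tau}=0
\qquad\text{for almost every }\tau .
\end{equation}
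Since $e_\tau(\tau)=0$, it remains to check that $H$, and hence $C$, is
absolutely continuous and that $\dot e_\tau(\tau)=0$ for almost every $\tau$.

In case (a), both facts follow from $L\in C^1$. Indeed, $H$ is a $C^1$
function of absolutely continuous functions, and
$e_\tau(t)=o\bigl(|x^{(n)}(t)-x^{(n)}(\tau)|\bigr)$, which is $o(|t-\tau|)$
whenever $x^{(n)}$ is differentiable at $\tau$.

In case (b), $H$ is the minimum, or the maximum, of the functions
\eqref{eq:HE} as $v$ runs over the bounded range of $x^{(n)}$. These functions
have a common Lipschitz constant, so $H$ is Lipschitz. Hence, by
\eqref{eq:HE}, $e_\tau$ is differentiable at $\tau$ for almost every $\tau$.
It has an extremum there, so $\dot e_\tau(\tau)=0$.
\end{proof}

\begin{remark}
Case (a) contains the $C^{2n}$ extremals of \cite{SMT2014}. Case (b) allows
corners. It contains all extremals when $L$ is convex, or concave, in
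$x^{(n)}$. It also contains the minimizers and maximizers considered in
\cite{SMT2015}: for these, the maximum principle \cite{Pontryagin} states that
$x^{(n)}(t)$ minimizes, respectively maximizes, the right-hand side of
\eqref{eq:HE} over $v$. This last fact is not used in any of our proofs.
\end{remark}

The proof of Noether's theorem is now complete. The rest of the section
examines the extremals that satisfy neither (a) nor (b). We first show that
the conclusion can fail for them.

\begin{example}[cf.\ {\cite[Sec.~3]{TorresNS}} for $n=1$]
\label{ex}
Let $m=1$, $[a,b]=[-1,1]$ and $L=\bigl((x^{(n)})^2-1\bigr)^2$. The
translations $(t,x,z)\mapsto(t+s,x,z)$ satisfy \eqref{eq:inv}, and also
condition (i) of \cite{SMT2015} with $\xi=0$. Their generators are $T=1$,
$X_j=0$ and $Z=0$. Consider the admissible pair
\[
x(t)=\frac{\max\{t,0\}^n}{n!},\qquad z(t)=\gamma+\min\{t+1,1\}.
\]
As $x^{(n)}$ takes only the values $0$ and $1$, every $L_j$ vanishes along the
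pair. It is thus an extremal with $\psi_z=1$ and $\psi_1=\cdots=\psi_n=0$, and
it satisfies the transversality conditions. All hypotheses of
\cite[Theorem~3.7]{SMT2015} hold, yet $C=-L$ equals $-1$ for $t<0$ and $0$ for
$t>0$.

Excluding corners is not enough. Whitney \cite{Whitney} constructed
$W\in C^1(\mathbb{R}^2)$ and a continuous arc $u\colon[a,b]\to\mathbb{R}^2$
such that $\nabla W(u(t))=0$ for all $t$ while $W\circ u$ is not constant. For
$L=W(\dot x)$, any primitive $x$ of $u$ defines a $C^1$ extremal with
$\psi_1=0$, and time translation gives the nonconstant quantity $C=-W\circ u$.
\end{example}

Identity \eqref{eq:key} also decides the general case. Put
\[
D(t)=\int_a^t\psi_zL_t\,d\theta-H(t).
\]
The DuBois--Reymond condition, in integral form, says that $D$ is constant.
For classical problems, its sufficiency for the conservation law is due to
Torres \cite{TorresNS}.

\begin{theorem}[Range of validity of Noether's theorem for problem \eqref{Hn}]
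\label{thm:exact}
Let problem \eqref{Hn} be invariant, and let $(x,z)$ be any extremal. Then
there is a constant $c$ such that
\begin{equation}
\label{eq:exact}
C(t)=c+T(t)D(t)-\int_a^t\dot TD\,d\theta,\qquad t\in[a,b].
\end{equation}
The quantity $C$ is constant on $[a,b]$ if and only if $D$ is constant on
every subinterval of $[a,b]$ on which $T$ has no zero.
\end{theorem}

\begin{proof}
Invariance entered the proof of \eqref{eq:key} only through \eqref{eq:lin}.
The functions
\begin{equation}
\label{eq:time}
\tilde T=1,\qquad \tilde X_j=0,\qquad
\tilde Z=\frac{1}{\psi_z}\int_a^t\psi_zL_t\,d\theta
\end{equation}
always satisfy \eqref{eq:lin}, and the quantity $C$ formed from them is $D$.
Hence, for almost every $\tau$, both $C-Te_\tau$ and $D-e_\tau$ have
derivative zero at $\tau$. It follows that
\[
C-TD=(C-Te_\tau)-T(D-e_\tau)
\]
has derivative $-\dot TD$ almost everywhere. This function is absolutely
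continuous, because the terms containing $H$ cancel. This proves
\eqref{eq:exact}.

Suppose that $C$ is constant. On an interval where $T$ has no zero,
\eqref{eq:exact} shows that $D$ is locally absolutely continuous and that
$T\dot D=0$ almost everywhere. So $D$ is constant there.

Conversely, suppose that $D$ is constant on each such interval. Since
$\dot T=0$ almost everywhere on $\{T=0\}$, the integral in \eqref{eq:exact} is
the sum of $(TD)(\beta)-(TD)(\alpha)$ over the components $(\alpha,\beta)$ of
$(a,t)\cap\{T\neq0\}$. Now $T$ vanishes at all their endpoints, except
possibly $a$ and $t$, and each of these two points is an endpoint if $T$ does
not vanish there. The sum is therefore $(TD)(t)-(TD)(a)$, and $C$ is constant.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:noether}, applied to \eqref{eq:time}, shows that
$D$ is constant along every extremal that satisfies (a) or (b), whether or not
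the problem is invariant. For these extremals the DuBois--Reymond condition
\cite[Theorem~3.5]{SMT2015} is thus a special case of our argument.
\end{remark}


\section{Conclusion}
\label{sec:conc}

For extremals of \eqref{Hn} that satisfy the Weierstrass condition or have an
absolutely continuous $n$th derivative, Noether's theorem follows from the
linearized invariance condition and one application of the product rule.
Along an arbitrary extremal, the same computation shows that the Noether
quantity is conserved exactly when the DuBois--Reymond condition holds on the
intervals where the generator $T$ does not vanish.


\end{document}
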